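# Sum-Rate Capacity Expansions for a Class of Gaussian Interference Channels with Nearly Proportional Gains

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **In a Gaussian Interference Channel (IC) with three or more users, the multiple-access sum-rate of a strongly interfered receiver bounds the sum-rate capacity if certain gains are exactly proportional. We study what happens when the proportionalities are violated by a small amount $\varepsilon$, with the powers arbitrary but fixed. We start from a nondegenerate channel at which Gaussian codebooks attain the bound, with slack at the other receivers and with interfering rates proportional to their received powers. Near such a channel, the sum-rate capacity exceeds the multiple-access sum-rate by an amount of exact order $\varepsilon^2$. If every receiver but the last decodes all the interference it hears, we find the excess up to $O(\varepsilon^4\log(1/\varepsilon))$ for three users. Under the same assumption we find it up to $O(\varepsilon^3)$ for four users, and for any number of users on an open cone of perturbations. The inner bound uses sparse superposition codes with a shared dictionary.**

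## I. INTRODUCTION

A receiver that hears strong interference can try to decode it. When that receiver is the bottleneck of a network, its multiple-access sum-rate is the natural candidate for the sum-rate capacity.

For the two-user Gaussian IC, this candidate is an outer bound as soon as the cross gain into the receiver has magnitude at least one [1], [2]. For smaller gains, outer bounds are obtained by giving the receiver side information [3].

With more users, exact results are available for special classes. Degraded channels were solved in [4]. Tuninetti [5] extended the bounds of [3] to $K$ users and found channels on which Gaussian codebooks meet them. Further optimality conditions for interference decoding appear in [6]. Lattice codes give capacity under very strong interference [7] and approximate capacity in other regimes [8], [9]. The degrees of freedom are discontinuous in the gains [10], whereas treating interference as noise remains optimal near regular interference-free discrete channels [11]. Our starting point is the work of Farsani and Khandani [12, Th. 3], who derive the multiple-access bound from comparisons between receivers. For Gaussian channels, their conditions include equalities among the gains. With three users, the equality is $a_{12}a_{23}=a_{13}$.

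We ask how the sum-rate capacity changes when these equalities hold only approximately. Let $\Delta=a_{12}a_{23}-a_{13}$. Near each three-user channel of Definition 1 at which receiver 2 decodes everything it hears, we prove that

$$\mathcal C_{sum}=\frac12\log\left(1+P_1+a_{12}^2P_2+a_{13}^2P_3\right)+\frac{P_2P_3\,\Delta^2}{2\left[(a_{12}^2-1)P_2+(a_{13}^2-a_{23}^2)P_3\right]}+O\!\left(\Delta^4\log\frac1{|\Delta|}\right).\tag{1}$$

Such channels exist for all powers, however small. We also give expansions for more users. We know of no earlier expansion of this kind at fixed powers.

The converse is a genie argument of the type in [3]–[5], and the contribution is an inner bound that meets it. The interferers use sparse superposition codes [13] with a single dictionary. Receiver 1 only has to identify the active columns, and the assignment of columns to users carries extra rate to the other receivers. The saving from recovering an unordered set is familiar from unsourced random access [14], where sparse codes have been analyzed through the replica formula [15]. To obtain the sharp constant we deliberately misalign the amplitudes at receiver 1. The resulting optimization parallels that of the multi-antenna wiretap channel [16].

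Section II gives the model and three lemmas. Section III contains the capacity results.

## II. PRELIMINARIES

Logarithms are natural, and $\psi(x)=\frac12\log(1+x)$. Let $K\ge3$, $[K]=\{1,\dots,K\}$, $S_t=\{t,\dots,K\}$ and $S_{K+1}=\emptyset$. For a vector $x$, write $x(T)=\sum_{j\in T}x_j$. The channel is

$$Y_l=\sum_{j=1}^K a_{lj}X_j+Z_l,\qquad a_{ll}=1,\qquad l\in[K],$$

with real gains, standard Gaussian noises and average power constraints $P_j>0$. Define

$$Q_l(T)=\sum_{j\in T}a_{lj}^2P_j,\qquad q_j=a_{1j}^2P_j,\qquad q=q(S_2),\qquad \mathcal C_{MAC}=\psi(P_1+q).$$

We measure gains relative to receiver 1. For $j\in S_2$ let $g_{lj}=a_{lj}/a_{1j}$, and put $g_l=(g_{lj})_{j\in S_2}$, so that $g_1=\mathbf 1$. The space $\mathbb R^{S_2}$ carries the inner product $\langle x,y\rangle=\sum_jq_jx_jy_j$ and its norm $\|\cdot\|$. Finally, let

$$\alpha_l=g_{ll}=1/a_{1l}\quad(l\ge2),\qquad \varepsilon=\max_{2\le l<j\le K}|g_{lj}-\alpha_l|.$$

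The equation $\varepsilon=0$ is the proportionality required in [12, Lemma 3].

***Definition 1.*** *A reference channel is a channel with the following properties.*

*(A1) $\varepsilon=0$, and $|a_{1l}|>1$ for $l\ge2$.*

*(A2) $g_{l,l-1}\ne\alpha_l$ for $3\le l\le K$.*

*(A3) There are a number $\kappa$ with $\psi(q/(1+P_1))<\kappa q<\psi(q)$ and sets $D_l\subseteq[K]$ with $l\in D_l$, $l\ge2$, such that the rates*

$$R_1^0=\mathcal C_{MAC}-\kappa q,\qquad R_j^0=\kappa q_j\quad(j\ge2)$$

*satisfy*

$$R^0(T)<\psi\big(Q_l(T)/N_l\big)\quad\text{for all }\emptyset\ne T\subseteq D_l,\qquad\text{where }N_l=1+Q_l([K]\setminus D_l).\tag{2}$$

Condition (A2) says that the proportionalities fail if two consecutive interferers are exchanged. Condition (2) says that receiver $l$ can decode Gaussian codebooks of the users in $D_l$, with slack. By concavity of $\psi$, the point $R^0$ also lies in the multiple-access region of receiver 1. Together with Lemma 3 below, this gives $\mathcal C_{sum}=\mathcal C_{MAC}$ at a reference channel.

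Reference channels exist for every $K$ and all powers. Indeed, given (A1), condition (A3) holds with every $D_l=[K]$ if

$$g_{lj}^2>\frac1{1+P_1},\qquad a_{l1}^2P_1>P_1+q\qquad(l,j\ge2).\tag{3}$$

To see this, take $\kappa q$ slightly above $\psi(q/(1+P_1))$. The first inequality and concavity give (2) when $1\notin T$, and the second gives it when $1\in T$. To meet (A1), (A2) and (3), choose $1<a_{1j}^2<1+P_1$, set $a_{lj}=a_{1j}/a_{1l}$ for $2\le l<j$, and make the gains below the diagonal large.

Our first lemma is the replica formula for random linear estimation. It was predicted in [17], and we use the version proved in [18, Th. 3]; see also [19], [20].

***Lemma 1.*** *Let $V$ take finitely many real values, and let $V^m$ have i.i.d. entries distributed as $V$. Let $A$ be an $n\times m$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, and let $Z^n$ and $W$ be standard Gaussian, all independent. If $n\to\infty$ and $m/n\to\lambda\in(0,\infty)$, then $\frac1nI(V^m;AV^m+\sigma Z^n\mid A)$ converges to*

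$$\mathcal I(V;\sigma^2)=\min_{s\ge\sigma^2}\Big\{\lambda I(V;V+\sqrt s\,W)+\omega(\sigma^2/s)\Big\},\qquad \omega(x)=\tfrac12(x-1-\log x).\tag{4}$$

We need (4) for very sparse $V$. Fix $\kappa>0$ and a finite set $T$. Given a large number $E$, weights $\theta_j>0$ and amplitudes $\gamma_j\in\mathbb R$, put

$$p=e^{-\kappa E},\qquad \lambda=\frac1{pE},\qquad V=\sqrt E\sum_{j\in T}\gamma_j\xi_j,\tag{5}$$

where the $\xi_j$ are independent Bernoulli$(\theta_jp)$ variables. For $U\subseteq T$ and $x>0$, define

$$\pi(U)=\sum_{j\in U}\theta_j\gamma_j^2,\qquad \Phi(U)=\psi\big(\pi(U)/\sigma^2\big)+\kappa\,\theta(T\setminus U),\qquad \chi(x)=\kappa x+\frac{x(1-\log x)}E,$$

and let $\chi(0)=0$. Throughout, $c$ denotes a positive constant that may change from line to line.

***Lemma 2.*** *Fix base values of $(\theta,\gamma,\sigma^2)$. The following hold as $E\to\infty$, uniformly over a sufficiently small neighborhood of the base values.*

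*(a) $\mathcal I(V;\sigma^2)\ge\min_{U\subseteq T}\Phi(U)-o(1)$.*

*(b) Suppose that $\Phi$ has a unique minimizer $U_*$ at the base values. Put $J=T\setminus U_*$ and $N=\sigma^2+\pi(U_*)$. Then $J=\{j:\gamma_j^2>2\kappa N\}$, and*

$$\mathcal I(V;\sigma^2)=\psi\big(\pi(U_*)/\sigma^2\big)+\chi(\theta(J))+L+O(e^{-cE}),\tag{6}$$

*where $L\ge0$, and $L=0$ if $J=\emptyset$. If the base values of $\gamma_j$, $j\in J$, are not all equal, then $L\ge c/E$. If the $\gamma_j$, $j\in J$, are within $\delta$ of one another and $\delta^2E\le\sigma^2$, then*

$$L=\frac vN+O(\delta^4E),\qquad v=\frac12\min_{y\in\mathbb R}\sum_{j\in J}\theta_j(\gamma_j-y)^2.\tag{7}$$

*Proof of Lemma 2)* The proof is in Appendix A. ■

In (6), the users in $U_*$ behave as Gaussian signals. The term $\chi$ is the entropy of the set of columns occupied by the other users, and $L$ is the information about who occupies each column.

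The last lemma is a form of the genie-aided bounds of [3]–[5].

***Lemma 3.*** *Let $F_1,\dots,F_r\in\mathbb R^{S_2}$, where $r\ge0$. Suppose that for every $l\ge2$ there are numbers $c_{l0},\dots,c_{lr}$ with $\sum_ic_{li}^2\le1$ such that $g_l=c_{l0}\mathbf 1+\sum_{i\ge1}c_{li}F_i$ on the coordinates in $S_l$. Then*

$$\mathcal C_{sum}\le\mathcal C_{MAC}+\sum_{i=1}^r\psi\big(\|F_i\|^2\big).$$

*Proof of Lemma 3)* The proof is in Appendix B. ■

## III. MAIN RESULTS

Fix the powers, a reference channel and its sets $D_l$. A *nearby channel* is one with $\varepsilon>0$ whose gains lie in a sufficiently small neighborhood of the reference gains. The neighborhood and the implied constants may depend on the powers and on the reference channel. Quantities such as $\mathcal C_{MAC}$, $q_j$, $\alpha_l$ and $N_l$ are evaluated at the nearby channel.

We first prove the inner bound and then compare it with Lemma 3. For $w\in\mathbb R^{S_2}$, define

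$$v_{l,t}=\frac12\min_{y\in\mathbb R}\sum_{j\in S_t}q_j(g_{lj}-yw_j)^2,\qquad 2\le t\le K+1.\tag{8}$$

***Theorem 1.*** *Fix $C_0>0$. For every nearby channel, every $w$ with $\max_j|w_j-1|\le C_0\varepsilon$, and every sequence $2=l_1<\dots<l_{r+1}=K+1$,*

$$\mathcal C_{sum}\ge\mathcal C_{MAC}+\sum_{i=1}^r\frac{v_{l_i,l_i}-v_{l_i,l_{i+1}}}{N_{l_i}}-v_{1,2}-O\!\left(\varepsilon^4\log\frac1\varepsilon\right).\tag{9}$$

*Here the neighborhood and the implied constant may also depend on $C_0$.*

*Proof of Theorem 1)* In this proof, $o(1)$ refers to the gains tending to the reference gains.

*Choice of $\kappa$.* At the reference channel, define $f_l^0(T)=\psi(Q_l(T))-R^0(T)$ for $T\subseteq[K]$. Let $l\ge2$. By (2), $f_l^0(T)>f_l^0(T\setminus D_l)$ whenever $T$ meets $D_l$. Hence every minimizer of $f_l^0$ avoids $D_l$.

The function $f_l^0$ is submodular, so if it has two minimizers, it has two nested ones $U\subsetneq U'$. These satisfy

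$$R^0(U'\setminus U)=\psi(Q_l(U'))-\psi(Q_l(U)).$$

The set $U'\setminus U$ is nonempty and omits $l$, so the left side is a nonconstant affine function of $\kappa$. Thus only finitely many $\kappa$ allow a tie. Since (A3) is an open condition on $\kappa$, we may assume that each $f_l^0$, $l\ge2$, has a unique minimizer $U_l$.

*Inputs.* Let $E=C_1\log(1/\varepsilon)$ and $\theta_j=q_jw_j^2$, and take $p,\lambda$ from (5). Treat $n$ channel uses as one super-symbol. For each super-symbol draw a matrix $A$ as in Lemma 1, with $m=\lceil\lambda n\rceil-1$. It is a time-sharing variable known to all terminals. User 1 has i.i.d. $\mathcal N(0,P_1)$ inputs, and user $j\ge2$ has the input

$$X_j^n=\frac{\sqrt E}{a_{1j}w_j}\,A\,\xi_j^m,$$

where $\xi_j^m$ has i.i.d. Bernoulli$(\theta_jp)$ entries. Its average power is less than $P_j$.

At receiver $l$, user $j\ge2$ has amplitude $\gamma_j=g_{lj}/w_j$. Thus $\pi(U)=Q_l(U)$, and for $J=S_t$ the number $v$ in (7) equals $v_{l,t}$. We apply Lemma 2 finitely many times, with base values given by the reference channel and $w=\mathbf 1$. Choose $C_1$ so that $e^{-cE}\le\varepsilon^4$ in all these applications.

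Let $V_{l,T}$ be the variable (5) at receiver $l$ for the index set $T\setminus\{1\}$. By Lemma 1 and the chain rule, $\frac1nI(X_T^n;Y_l^n\mid X_{T^c}^n,A)$ converges to

$$\mathcal J_l(T)=\begin{cases}\mathcal I(V_{l,T};1),&1\notin T,\\[2pt] \psi(a_{l1}^2P_1)+\mathcal I(V_{l,T};1+a_{l1}^2P_1),&1\in T.\end{cases}$$

*Decoding criterion.* Use independent random codes over super-symbols, with rates $R_j$ per channel use. Put $f_l(T)=\mathcal J_l(T)-R(T)$. The rates are achievable if, for every $l$, no minimizer of $f_l$ contains $l$ (compare [21]). Indeed, if $U$ is an inclusion-maximal minimizer, then

$$R(T)<\mathcal J_l(T\cup U)-\mathcal J_l(U)\qquad\text{for all }\emptyset\ne T\subseteq U^c.$$

For large $n$, these are the multiple-access conditions for decoding the users in $U^c\ni l$ while treating those in $U$ as noise.

*Rates.* Let $\zeta=C_2\varepsilon^4E$, where $C_2$ is a large constant. Set $x_{K+1}=0$ and

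$$x_l=\max_{l<t\le K+1}\left\{x_t+\frac{v_{l,l}-v_{l,t}}{N_l}\right\}-\zeta,\qquad l=K,\dots,2.\tag{10}$$

Define the rates by

$$R(S_t)=\chi(\theta(S_t))+x_t\quad(2\le t\le K),\qquad R([K])=\mathcal C_{MAC}+x_2-v_{1,2}-\zeta.\tag{11}$$

Then $x_t=O(\varepsilon^2)=o(1/E)$ and $R=R^0+o(1)$, so the rates are positive. Iterating (10) shows that $R([K])$ is at least the right side of (9). It remains to check the criterion. We shall use the following consequence of Lemma 2(a):

$$f_l(T)\ge\min\{f_l^0(U):U\subseteq T,\ 1\notin T\setminus U\}-o(1).\tag{12}$$

*Receivers $l\ge2$.* Lemma 2(b) gives $f_l(U_l)=f_l^0(U_l)+o(1)$. By (12), every minimizer of $f_l$ therefore has the form $U_l\cup J$ with $J\subseteq S_2\setminus U_l$. For these sets, (6) gives

$$f_l(U_l\cup J)-f_l(U_l)=\chi(\theta(J))-R(J)+L+O(\varepsilon^4).\tag{13}$$

Suppose that $l\in J$. There are three cases.

First, let $J$ differ from every $S_t$. Since $\chi''(x)=-1/(Ex)$,

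$$\begin{aligned}\chi(\theta(J))&=\sum_{j\in J}\big[\chi(\theta(J\cap S_j))-\chi(\theta(J\cap S_{j+1}))\big]\\&\overset{(a)}\ge\sum_{j\in J}\big[\chi(\theta(S_j))-\chi(\theta(S_{j+1}))\big]+\frac cE=R(J)+\frac cE-O(\varepsilon^2).\end{aligned}$$

Here (a) holds term by term by concavity. The gap $c/E$ comes from $j=\min J$, for which $J\cap S_{j+1}\ne S_{j+1}$. Hence (13) is positive.

Second, let $J=S_t$ with $t<l$. Then $J$ contains $l-1$ and $l$, so (A2) gives $L\ge c/E$. Since $\chi(\theta(J))-R(J)=-x_t$, (13) is again positive.

Third, let $J=S_l$, and let $t$ attain the maximum in (10). The amplitudes on $S_l$ are within $O(\varepsilon)$ of one another. By (7) and (13),

$$f_l(U_l\cup S_l)-f_l(U_l\cup S_t)=\frac{v_{l,l}-v_{l,t}}{1+Q_l(U_l)}-x_l+x_t+O(\varepsilon^4E)\ge\zeta-O(\varepsilon^4E).$$

The inequality uses $v_{l,l}\ge v_{l,t}$ and $1+Q_l(U_l)\le N_l$. The implied constant does not depend on $C_2$, so the difference is positive for large $C_2$. Thus no minimizer of $f_l$ contains $l$.

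*Receiver 1.* The concave function $\psi(P_1+y)-R_1^0-\kappa y$ is positive at $y=0$ and vanishes at the reference value of $q$. Hence $f_1^0([K])=0$, and $f_1^0(U)>0$ whenever $1\in U\ne[K]$. By (12), $f_1(T)\ge c$ whenever $1\in T\ne[K]$. For $T=[K]$, Lemma 2(b) applies with $U_*=S_2$ and gives

$$f_1([K])=\mathcal C_{MAC}-R([K])+O(\varepsilon^4)=v_{1,2}-x_2+\zeta+O(\varepsilon^4).$$

At the reference channel we also have $\psi(y)>\kappa y$ for $0<y\le q$. So for $T=S_2$ the lemma applies with $U_*=\emptyset$ and gives

$$f_1(S_2)=v_{1,2}-x_2+O(\varepsilon^4E).$$

For large $C_2$, this is smaller than $f_1(T)$ for every $T\ni1$. The criterion therefore holds at every receiver. ■

We now treat the case in which only receiver 2 violates proportionality. For $K=3$ this is no restriction.

***Theorem 2.*** *Consider a nearby channel with $N_2=1$ and with $g_{lj}=\alpha_l$ for $3\le l<j\le K$. Then*

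$$\mathcal C_{sum}=\mathcal C_{MAC}+\frac{\sum_{2\le i<j\le K}P_iP_j\,(a_{1i}a_{2j}-a_{1j}a_{2i})^2}{2\sum_{j=2}^K(a_{1j}^2-a_{2j}^2)P_j}+O\!\left(\varepsilon^4\log\frac1\varepsilon\right).\tag{14}$$

*In particular, if $K=3$ and $D_2=\{1,2,3\}$, then (1) holds for every nearby channel.*

*Proof of Theorem 2)* Put $B=q-\|g_2\|^2$ and $G=q\|g_2\|^2-\langle\mathbf 1,g_2\rangle^2$. By Lagrange's identity, the fraction in (14) is $G/(2B)$. We have $G=O(\varepsilon^2)$, and $B\ge c$ because $|\alpha_2|<1$.

Let $\Gamma\ge0$ solve $\Gamma^2+B\Gamma=G$, so that $\Gamma=G/B+O(\varepsilon^4)$. This equation can be written as $\langle\mathbf 1,g_2\rangle^2=(q+\Gamma)(\|g_2\|^2-\Gamma)$. Define

$$\rho=\frac{\langle\mathbf 1,g_2\rangle}{q+\Gamma}=\alpha_2+O(\varepsilon),\qquad d=g_2-\rho\mathbf 1.$$

Then $\|g_2\|^2=\Gamma+\rho^2(q+\Gamma)$, and expansion gives

$$\langle d,\mathbf 1\rangle=\rho\Gamma,\qquad \|d\|^2=(1-\rho^2)\Gamma.\tag{15}$$

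For the converse, use Lemma 3 with $F_1=d/\sqrt{1-\rho^2}$. Take the coefficients $(\rho,\sqrt{1-\rho^2})$ for $l=2$ and $(\alpha_l,0)$ for $l\ge3$. This yields

$$\mathcal C_{sum}\le\mathcal C_{MAC}+\psi(\Gamma)\le\mathcal C_{MAC}+\Gamma/2.$$

For achievability, let $w=\mathbf 1-\rho d/(1-\rho^2)=\mathbf 1+O(\varepsilon)$. By (15), $\langle w,d\rangle=0$. Moreover,

$$g_1=w+\frac{\rho\,d}{1-\rho^2},\qquad g_2=\rho w+\frac d{1-\rho^2}.$$

It follows from (8) that

$$v_{2,2}-v_{1,2}=\frac{(1-\rho^2)\|d\|^2}{2(1-\rho^2)^2}=\frac\Gamma2.$$

Theorem 1 with $r=1$ now gives the matching lower bound. ■

As an example, let $K=3$, let all powers be one, and take

$$a_{12}=a_{13}=\tfrac54,\qquad a_{21}=a_{31}=3,\qquad a_{32}=2,\qquad a_{23}=1+t.$$

At $t=0$, conditions (A1), (A2) and (3) hold. Therefore, as $t\to0$,

$$\mathcal C_{sum}=\frac12\log\frac{41}8+\frac{25}{36}\,t^2+\frac{100}{81}\,t^3+O\!\left(t^4\log\frac1{|t|}\right).$$

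***Remark 1.*** Let $K=3$, $|a_{12}|\ge1$ and $|a_{13}|\ge|a_{23}|\ge1$, as in the example with small $t>0$. Then Han–Kobayashi coding with Gaussian codebooks obtains none of the excess.

To see this, allow any finite number of independent Gaussian layers, with time sharing and power control. Let $U_l$ now be the set of layers that receiver $l$ treats as noise. Let $\Psi_l(U)$ be the time average of $\psi$ of the power of the layers $U$ at receiver $l$. The decoding constraints and submodularity give

$$R(U_1^c)\le\mathcal C_{MAC}-\Psi_1(U_1),\qquad R(U_1\setminus U_2)\le\Psi_2(U_1)-\Psi_2(U_1\cap U_2),\qquad R(U_1\cap U_2)\le\Psi_3(U_1\cap U_2).$$

The layers in $U_1$ belong to users 2 and 3, so $\Psi_2(U_1)\le\Psi_1(U_1)$. Those in $U_1\cap U_2$ belong to user 3, so $\Psi_3(U_1\cap U_2)\le\Psi_2(U_1\cap U_2)$. Adding the three bounds shows that the sum-rate is at most $\mathcal C_{MAC}$.

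Next we let all the proportionalities fail at once. For $2\le l\le s\le K-1$, define

$$b_{ls}=\sqrt{\frac{q_s\,q(S_{s+1})}{q(S_s)}}\left(g_{ls}-\frac{\sum_{j>s}q_jg_{lj}}{q(S_{s+1})}\right),\qquad e_{ls}=\frac{b_{ls}}{\sqrt{1-\alpha_l^2}}.$$

For fixed gains into receiver 1, the $e_{ls}$ are linear coordinates for the violations $g_{lj}-\alpha_l$, $l<j$.

***Theorem 3.*** *There are constants $c,C>0$ such that every nearby channel satisfies*

$$c\,\varepsilon^2\le\mathcal C_{sum}-\mathcal C_{MAC}\le C\varepsilon^2.\tag{16}$$

*Suppose in addition that $N_l=1$ for $2\le l\le K-1$.*

*(a) If $K=4$, then*

$$\mathcal C_{sum}=\mathcal C_{MAC}+\tfrac12\left(e_{22}^2+\max\{e_{23}^2,e_{33}^2\}\right)+O(\varepsilon^3).\tag{17}$$

*(b) For any $K$, suppose that all $e_{ss}\ne0$ and that the symmetric matrix $\Sigma$ with $\Sigma_{ls}=e_{ls}/e_{ss}$ for $l\le s$ is positive semidefinite. Then*

$$\mathcal C_{sum}=\mathcal C_{MAC}+\frac12\sum_{s=2}^{K-1}e_{ss}^2+O(\varepsilon^3).\tag{18}$$

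*Proof of Theorem 3)* For $2\le s\le K-1$, let $u_s$ be the unit vector that is supported on $S_s$, constant on $S_{s+1}$, orthogonal to $\mathbf 1$ and positive at $s$. Then $b_{ls}=\langle g_l,u_s\rangle$. The vectors $u_s$ with $s\ge t$ form an orthonormal basis of the vectors supported on $S_t$ and orthogonal to $\mathbf 1$. In particular, $\max_l\sum_{s\ge l}b_{ls}^2$ has exact order $\varepsilon^2$.

*Inner bound.* Take $w=\mathbf 1-\sum_s\eta_su_s$ with $\eta_s=O(\varepsilon)$. For $t\ge l\ge2$, the number $2v_{l,t}$ is the squared distance on $S_t$ from $g_l-\alpha_lw$ to the line spanned by $w$. This vector is $O(\varepsilon)$ on $S_t$, so replacing the line by the span of $\mathbf 1$ changes the squared distance by $O(\varepsilon^3)$. The same applies to $g_1-w$. Hence

$$2v_{l,t}=\sum_{s\ge t}(b_{ls}+\alpha_l\eta_s)^2+O(\varepsilon^3),\qquad 2v_{1,2}=\sum_s\eta_s^2+O(\varepsilon^3).$$

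Given a sequence as in Theorem 1, put $l(s)=l_i$ when $l_i\le s<l_{i+1}$. With $l=l(s)$, the index $s$ contributes $\frac12[(b_{ls}+\alpha_l\eta_s)^2/N_l-\eta_s^2]$ to (9). The choice $\eta_s=\alpha_lb_{ls}/(N_l-\alpha_l^2)$ gives

$$\mathcal C_{sum}\ge\mathcal C_{MAC}+\frac12\sum_{s=2}^{K-1}\frac{b_{l(s),s}^2}{N_{l(s)}-\alpha_{l(s)}^2}-O(\varepsilon^3).\tag{19}$$

For any given $l$ we can arrange that $l(s)=l$ for all $s\ge l$. This proves the lower bound in (16). The choice $l(s)=s$ gives the lower bound in (18). For $K=4$, the choices $l(3)=2$ and $l(3)=3$ give the lower bound in (17).

*Outer bound.* Suppose that vectors $\mu_l,\phi_s$ in a Euclidean space satisfy $|\mu_l|\le1$, $|\phi_s|=O(\varepsilon)$ and $\mu_l\cdot\phi_s=e_{ls}$ for $l\le s$. We claim that

$$\mathcal C_{sum}\le\mathcal C_{MAC}+\frac12\sum_s|\phi_s|^2+O(\varepsilon^3).\tag{20}$$

For $0<\tau<1$ and $i\ge1$, put $F_i=\tau^{-1}\sum_s\phi_{si}u_s$ and $c_{li}=\tau\sqrt{1-\alpha_l^2}\,\mu_{li}$. For $l\le K-1$, the vector $g_l-\sum_{i\ge1}c_{li}F_i$ is orthogonal to every $u_s$ with $s\ge l$. It is therefore constant on $S_l$. This constant $c_{l0}$ equals $\alpha_l+O(\varepsilon)$ and does not depend on $\tau$. Taking $\tau=1-C_3\varepsilon$ with $C_3$ large ensures $\sum_{i\ge0}c_{li}^2\le1$. For $l=K$, take $c_{K0}=\alpha_K$ and all other coefficients zero. Lemma 3 now gives (20).

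It remains to choose the vectors.

- For (16), take the $\mu_l$ orthonormal and $\phi_s=\sum_{l\le s}e_{ls}\mu_l$.
- For (17), take $\phi_3\in\mathbb R^2$ of length $\max\{|e_{23}|,|e_{33}|\}$. Choose unit vectors $\mu_2,\mu_3$ with $\mu_l\cdot\phi_3=e_{l3}$, and let $\phi_2=e_{22}\mu_2$.
- For (18), take unit vectors $\mu_l$ with Gram matrix $\Sigma$, and let $\phi_s=e_{ss}\mu_s$. ■

***Remark 2.*** The second term of (17) is not a quadratic form. Thus, at a four-user reference channel with $D_2=D_3=[4]$, the sum-rate capacity is not twice differentiable in the gains. The condition in (b) holds on a nonempty open cone of perturbations. It is analogous to the noise covariance condition in [5, Th. 2].

***Remark 3.*** Consider the three-user channels solved by successive decoding in [12, (66)–(68)]. Suppose that $|a_{12}|>1$, that $a_{13}a_{31}\ne1$, that the inequality $1+P_1\ge a_{12}^2(1+a_{21}^2P_1)$ assumed there is strict, and that

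$$\frac{q_3}q\,\psi\!\left(\frac q{1+P_1}\right)<\psi\!\left(\frac{P_3}{1+a_{31}^2P_1+a_{32}^2P_2}\right).$$

With $\kappa q$ slightly above $\psi(q/(1+P_1))$, this is a reference channel with $D_2=\{2,3\}$ and $D_3=\{3\}$. By (16), every sufficiently small violation of $a_{12}a_{23}=a_{13}$ raises the sum-rate capacity above the formula of [12] by an amount of order $\Delta^2$. When $a_{21}=0$, that amount is given by (1).

## CONCLUSION

Near the channels of Definition 1, the proportionality conditions behind the multiple-access bound are necessary, and violating them raises the sum-rate capacity above that bound quadratically. When receivers $2,\dots,K-1$ decode all they hear, shared-dictionary codes meet the genie-aided bound through third order for three users and through second order for four. We have not determined the quadratic coefficient for all perturbations with five or more users, for the case $N_l>1$, or without the proportional rates in (A3). We also do not know whether the logarithm in (1) is necessary.

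## Appendix A

Proof of Lemma 2

We have $\lambda\mathbb E V^2=\pi(T)+O(p)$, so the objective in (4) is $O(1)$ at $s=\sigma^2$. Since $\omega(\sigma^2/s)\to\infty$ as $s\to\infty$, we may confine $s$ to a fixed bounded interval. Let $Y=V+\sqrt sW$, and let $\varphi_u$ denote the $\mathcal N(u,s)$ density. We shall use the identity

$$\frac x{2s}+\omega(\sigma^2/s)=\psi(x/\sigma^2)+\omega\big((\sigma^2+x)/s\big).\tag{21}$$

*Step 1: proof of (a).* The density $p_Y$ is at most $\varphi_0$ plus a nonnegative function of mass at most $\theta(T)p$. For $0<t<1$, Jensen's inequality and $(x+y)^t\le x^t+y^t$ give

$$-tD(\varphi_u\|p_Y)\le\log\int\varphi_u\,(p_Y/\varphi_u)^t\le\log\left[e^{-t(1-t)u^2/(2s)}+(\theta(T)p)^t\right].$$

With $u=\sqrt E\gamma_j$ and $t=E^{-1/2}$, this gives $D(\varphi_u\|p_Y)\ge E\min\{\kappa,\gamma_j^2/(2s)\}-O(\sqrt E)$. The event that only $\xi_j$ equals one has probability $\theta_jp(1-O(p))$. Keeping only these events in the mutual information, we get

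$$\lambda I(V;Y)\ge\sum_j\theta_j\min\left\{\kappa,\frac{\gamma_j^2}{2s}\right\}-o(1).$$

By (21), the objective in (4) is therefore at least

$$\min_{U\subseteq T}\left\{\Phi(U)+\omega\big((\sigma^2+\pi(U))/s\big)\right\}-o(1).\tag{22}$$

Since $\omega\ge0$, part (a) follows.

*Step 2: the threshold.* Assume the hypothesis of (b). The minimizer $U_*$ stays unique near the base values. Comparing it with $U_*\cup\{j\}$ and with $U_*\setminus\{j\}$ gives

$$\kappa\theta_j<\psi\!\left(\frac{\theta_j\gamma_j^2}N\right)\le\frac{\theta_j\gamma_j^2}{2N}\quad(j\in J),\qquad \kappa\theta_j>\frac12\log\frac N{N-\theta_j\gamma_j^2}\ge\frac{\theta_j\gamma_j^2}{2N}\quad(j\in U_*).$$

This proves the description of $J$. Choose $\delta_0>0$ so that, for $s\ge\sigma^2$ with $|s-N|\le\delta_0$, the number $\gamma_j^2/(2s)$ is uniformly above $\kappa$ on $J$ and uniformly below $\kappa$ on $U_*$. Steps 3 and 4 concern such $s$. They evaluate the two terms of

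$$I(V;Y)=I(\xi_J;Y)+I(V_*;V_*+\sqrt sW),\qquad V_*=\sqrt E\sum_{j\in U_*}\gamma_j\xi_j.$$

*Step 3: the users in $U_*$.* Let $\Lambda$ be the density of $V_*+\sqrt sW$ divided by $\varphi_0$, and let $\mathbb E_0$ denote expectation under $\varphi_0$. Then

$$I(V_*;V_*+\sqrt sW)=\frac{\mathbb EV_*^2}{2s}-\mathbb E_0[\Lambda\log\Lambda].$$

For $x\ge0$ and $0<t\le1$ we have $x\log x-x+1\le|x-1|^{1+t}/t$. Hence

$$0\le\mathbb E_0[\Lambda\log\Lambda]\le t^{-1}\mathbb E_0|\Lambda-1|^{1+t}.$$

The $L^{1+t}(\varphi_0)$ norm of $\varphi_u/\varphi_0$ is $e^{tu^2/(2s)}$. Let $\kappa'<\kappa$ be a positive bound for $\gamma_j^2/(2s)$ on $U_*$. Separate the patterns with one active user from those with several. Minkowski's inequality gives

$$\|\Lambda-1\|_{L^{1+t}(\varphi_0)}=O\big(pe^{t\kappa'E}+p^2e^{tCE}\big),$$

where $C$ is a constant. Fix $t$ so small that $tC<\kappa$ and $(1+t)\kappa'<\kappa$. Then $\mathbb E_0[\Lambda\log\Lambda]=O(pe^{-cE})$, and

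$$\lambda I(V_*;V_*+\sqrt sW)=\frac{\pi(U_*)}{2s}+O(e^{-cE}).\tag{23}$$

*Step 4: the users in $J$.* Suppose $J\ne\emptyset$, and let $\beta$ be the indicator of $\xi_J\ne0$. Then $\Pr(\beta=1)=\theta(J)p(1+O(p))$, and

$$I(\xi_J;Y)=H(\beta)-H(\beta|Y)+\Pr(\beta=1)\,I(\xi_J;Y\mid\beta=1).$$

Expanding the binary entropy gives $\lambda H(\beta)=\chi(\theta(J))+O(p)$.

To bound $H(\beta|Y)$, estimate $\beta$ by testing whether $|Y|/\sqrt E$ exceeds the midpoint of $\sqrt{2\kappa s}$ and $\min_{j\in J}|\gamma_j|$. If no user is active, the test errs with probability $O(pe^{-cE})$. Exactly one user is active with probability $O(p)$, and the test then errs with probability $O(e^{-cE})$. Several users are active with probability $O(p^2)$. Fano's inequality gives $\lambda H(\beta|Y)=O(e^{-cE})$.

Given $\beta=1$, the law of $\xi$ is within $O(p)$ in total variation of the law that activates a single $j\in J$ with probability $\theta_j/\theta(J)$. Write both laws as mixtures with a common component of weight $1-O(p)$. Since $\xi_J$ has a fixed finite alphabet, conditioning on the component shows that the two mutual informations differ by $O(p\log(1/p))$. Let $\tilde\gamma$ equal $\gamma_j$ with probability $\theta_j/\theta(J)$. We obtain

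$$\lambda I(\xi_J;Y)=\chi(\theta(J))+\ell(s)+O(e^{-cE}),\qquad \ell(s)=\frac{\theta(J)}E\,I\big(\tilde\gamma;\sqrt E\,\tilde\gamma+\sqrt sW\big).\tag{24}$$

For $J=\emptyset$, the same expansion holds with $\ell=0$.

*Step 5: minimization.* By (21), (23) and (24), the objective in (4) for $|s-N|\le\delta_0$ equals

$$\psi(\pi(U_*)/\sigma^2)+\chi(\theta(J))+\ell(s)+\omega(N/s)+O(e^{-cE}).$$

At $s=N$ this is $\Phi(U_*)+o(1)$. For $|s-N|>\delta_0$, (22) shows that the objective is at least $\Phi(U_*)+c$. Hence (6) holds with

$$L=\min\{\ell(s)+\omega(N/s):s\ge\sigma^2,\ |s-N|\le\delta_0\}\ge0,$$

and $L=0$ when $J=\emptyset$. If the base amplitudes on $J$ are not all equal, the mutual information defining $\ell$ is bounded away from zero, so $L\ge c/E$.

Finally, assume the hypothesis of (7). Put $X=\sqrt{E/s}\,(\tilde\gamma-\mathbb E\tilde\gamma)$, so that $|X|\le1$, and let $X'$ be an independent copy of $X$. Then

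$$0\le\tfrac12\mathbb EX^2-I(X;X+W)=D(P_{X+W}\|P_W)\le\log\mathbb Ee^{XX'}\le(\mathbb EX^2)^2,$$

where the last step uses $e^x\le1+x+x^2$ for $|x|\le1$. Thus $\ell(s)=v/s+O(\delta^4E)$. Since $v=O(\delta^2)$ and $\omega(N/s)\ge c(s-N)^2$, the minimum of $v/s+\omega(N/s)$ is $v/N+O(\delta^4)$. This proves (7). ■

## Appendix B

Proof of Lemma 3

Consider a sequence of codes with vanishing error probability. Give receiver 1 the signals

$$\tilde Y_i^n=\sum_{j\ge2}F_{ij}a_{1j}X_j^n+W_i^n,\qquad i=1,\dots,r,$$

where the $W_i^n$ are new independent standard Gaussian noises.

Receiver 1 first decodes its own message. Suppose that it knows messages $1,\dots,l-1$. It subtracts their codewords from $Y_1^n,\tilde Y_1^n,\dots,\tilde Y_r^n$ and combines the results with the coefficients $c_{l0},\dots,c_{lr}$. This gives $\sum_{j\ge l}a_{lj}X_j^n$ plus white Gaussian noise of variance at most one. After adding the known terms $\sum_{j<l}a_{lj}X_j^n$ and further independent noise, it has a signal with the same joint law with the messages as $Y_l^n$. It then applies decoder $l$.

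By the union bound, all messages are recovered with vanishing error probability. Fano's inequality gives

$$\begin{aligned}n\sum_jR_j&\le h(Y_1^n)-h(Z_1^n)+\sum_i\left[h(\tilde Y_i^n)-h(W_i^n)\right]+o(n)\\&\le n\,\mathcal C_{MAC}+n\sum_i\psi(\|F_i\|^2)+o(n),\end{aligned}$$

where the last step uses the independence of the inputs and the Gaussian maximum-entropy bound. ■
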